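\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{Mini-batch $k$-means terminates quickly because its update is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can mini-batch $k$-means not keep making progress on its batches forever? Schwartzman's theorem (ICLR 2023) says that in dimension $d$, with batches of size $\tilde\Omega((d/\eps)^2)$, the progress on a batch drops below $\eps$ within $O(d/\eps)$ iterations with high probability.

We give a short proof from first principles. It has two lemmas: deleting a few points from a batch barely changes the update, and consequently one potential function contracts in expectation. No concentration inequality or union bound is used. The result is slightly stronger than the original. From any initialization, batches of size $O((d/\eps)^2\log(1/\delta))$ suffice for termination within $\lceil 8d/\eps\rceil$ iterations with probability $1-\delta$.

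We also recover the $O(\log k)$ approximation ratio under $k$-means++ initialization, and the guarantee for the stopping condition of scikit-learn (sklearn).
\end{abstract}

\section{Introduction}
A natural time to stop a mini-batch method is when an update no longer helps the batch it was computed from. This test is biased, because the same points choose the update and evaluate it. Schwartzman \cite{Sch23} studied the test for mini-batch $k$-means and obtained a bound on the number of iterations that does not depend on the size of the input. This paper gives a simpler proof of that bound.

\paragraph{Problem statement}
A dataset $X$ consists of $n$ points of $[0,1]^d$. The $k$-means problem asks for $k$ centers that minimize the average, over $x\in X$, of the squared distance from $x$ to its nearest center.

\paragraph{Mini-batch $k$-means}
Lloyd's algorithm \cite{Llo82} repeatedly moves each center to the mean of its cluster. Sculley's mini-batch variant \cite{Scu10} looks at only $b$ random points per iteration, and moves each center a fraction of the way to the mean of the sampled points in its cluster. This fraction is the \emph{learning rate}. As in \cite{Sch23}, a center that receives $p$ of the $b$ points has learning rate $\sqrt{p/b}$, and the algorithm stops once an update lowers the cost of its own batch by less than $\eps$.

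\paragraph{Related work}
The main theorem of \cite{Sch23} states that if $b=\Omega((d/\eps)^2\log(nkd/\eps))$, then this algorithm terminates within $O(d/\eps)$ iterations with probability $1-O(1/n)$. Its proof compares the new centers with auxiliary centers that move toward the cluster means of the whole dataset. It conditions on the cluster sizes, applies Hoeffding's inequality to every coordinate of every center in every iteration, and takes union bounds. A second round of Hoeffding bounds then compares batch costs with true costs.\footnote{This last step treats the auxiliary centers as independent of the batch. They are defined using the learning rates, which depend on the batch, so a further argument is needed there. The issue does not arise in our proof.} Jourdan and Schwartzman \cite{JS24} follow the same plan for kernel $k$-means, using a martingale inequality in Hilbert space. We know of no other approach to the theorem. Other analyses concern convergence under a vanishing learning rate \cite{TM17} or the accuracy of a single step \cite{CRS25}.

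Our proof adapts several known ideas. Leaving out one point to show that a stable algorithm generalizes in expectation is classical; see \cite{BE02}. Averaging a product over a random subset of the sample is how \cite{SSS95,IK10} prove Chernoff bounds. Closest to our use of it are the moment bounds for private algorithms in \cite{DFH15,DF18}, which decouple several sample points from the output at once. Exponential potentials are a standard way to bound hitting times \cite{Haj82}. There are also general high-probability bounds for stable algorithms \cite{FV19,BKZ20,NN26}, which we do not use. Their proofs are much longer than ours, and applying even the sharpest of them to each iteration would square the logarithm in the batch size.

\paragraph{Our results}
We prove that if $b\ge(24d/\eps)^2\lceil\ln(1/\delta)\rceil$, then the algorithm terminates within $\lceil 8d/\eps\rceil$ iterations with probability at least $1-\delta$ (Theorem~\ref{thm:main}). Taking $\delta=1/n$ gives the theorem of \cite{Sch23}, with $\log n$ in place of $\log(nkd/\eps)$.

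The whole proof consists of Lemma~\ref{lem:stable}, which is deterministic, and Section~\ref{sec:main}, which uses only symmetry, independence and $1+z\le e^z$. Unlike \cite{Sch23}, we do not estimate where the new centers are, and we do not show that each individual iteration lowers the true cost with high probability. Termination requires neither.

The other two sections are optional. Section~\ref{sec:warm} is a warm-up that bounds the expected number of iterations, and Section~\ref{sec:sklearn} treats the stopping condition of sklearn.

\paragraph{Solution quality}
The warm-up also shows that the expected cost of the output is at most five times that of the initial centers. Centers chosen by $k$-means++ have expected cost at most $8(\ln k+2)$ times the optimum \cite{AV07}, so with this initialization the output is an $O(\log k)$ approximation in expectation.

\section{Preliminaries}
\label{sec:prelim}
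All points and centers lie in $[0,1]^d$, so all distances are at most $\sqrt d$. Datasets and batches are tuples, and sums over them count repetitions. For centers $\C=(\C^1,\dots,\C^k)$, a point $x$ and a tuple $A$, let
\[
f_x(\C)=\min_j\norm{x-\C^j}^2\in[0,d],\qquad f_A(\C)=\frac1{|A|}\sum_{x\in A}f_x(\C).
\]
The $k$-means cost is $f_X$.

\paragraph{Algorithm}
Given $\C$ and a tuple $A$ of at most $b$ points, let $A^j$ consist of the entries of $A$ whose nearest center is $\C^j$. Ties are resolved by any rule fixed before the batch is drawn, so the cluster of a point does not depend on the other entries. (The proof in \cite{Sch23} relies on the same convention.) Define the updated centers $U(\C,A)$ by
\begin{equation}
\label{eq:update}
U(\C,A)^j=\C^j+\frac{1}{\sqrt{b\,|A^j|}}\sum_{y\in A^j}(y-\C^j),
\end{equation}
with $U(\C,A)^j=\C^j$ if $A^j$ is empty. This moves $\C^j$ toward the mean of $A^j$ with learning rate $\sqrt{|A^j|/b}\le1$, so the centers stay in the cube. We keep $b$ in \eqref{eq:update} even when $|A|<b$.

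\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Mini-batch $k$-means with early stopping \cite{Sch23}}
\label{alg}
Choose any initial centers $\C_1$ in $[0,1]^d$, possibly at random\;
\For{$i=1,2,\dots$}{
Draw a batch $B_i$ of $b$ independent uniform entries of $X$\;
$\C_{i+1}\gets U(\C_i,B_i)$\;
\lIf{$f_{B_i}(\C_i)-f_{B_i}(\C_{i+1})<\eps$}{return $\C_{i+1}$}
}
\end{algorithm}

Let $T$ be the iteration in which Algorithm~\ref{alg} returns, with $T=\infty$ if it never does. When discussing a single iteration from fixed centers $\C$, we write $B=(y_1,\dots,y_b)$ for the batch and $\C'=U(\C,B)$ for the new centers. We write $G$ for the event $f_B(\C)-f_B(\C')\ge\eps$, on which the algorithm goes on.

The square root in the learning rate makes the update stable, however small the clusters are.

\begin{lemma}
\label{lem:stable}
If $A$ is obtained by deleting $s$ entries from a batch $B$, then for every $x\in[0,1]^d$,
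\[
\bigl|f_x(U(\C,B))-f_x(U(\C,A))\bigr|\le 3d\sqrt{s/b}.
\]
\end{lemma}
\begin{proof}
Fix $j$, and let $p=|B^j|$ and $q=|A^j|$. If $p=0$, neither update moves $\C^j$. Otherwise, let $u$ be the average of $y-\C^j$ over $A^j$ (zero if $q=0$), and let $v$ be the sum of $y-\C^j$ over the $p-q$ deleted entries of $B^j$. Then
\[
U(\C,B)^j-U(\C,A)^j=\frac{qu+v}{\sqrt{bp}}-\sqrt{\frac qb}\,u=\frac{v-(\sqrt{pq}-q)\,u}{\sqrt{bp}}.
\]
Here $\norm v\le(p-q)\sqrt d$, $\norm u\le\sqrt d$ and $0\le\sqrt{pq}-q\le(p-q)/2$. As $p-q\le\min\{p,s\}\le\sqrt{ps}$, the displayed vector has norm at most $\frac32\sqrt{ds/b}$. This holds for every $j$, so the distances from $x$ to its nearest center under the two updates also differ by at most $\frac32\sqrt{ds/b}$. Their sum is at most $2\sqrt d$, so their squares differ by at most $3d\sqrt{s/b}$.
\end{proof}

\section{Warm-up: a bound in expectation}
\label{sec:warm}
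To introduce the method, we delete a single point. Nothing in this section is needed later. Assume that $b\ge(12d/\eps)^2$, so that for $s=1$ the bound in Lemma~\ref{lem:stable} is at most $\eps/4$.

\paragraph{One iteration}
The centers $\D=U(\C,(y_2,\dots,y_b))$ are independent of $y_1$. By symmetry and two uses of Lemma~\ref{lem:stable},
\[
\E f_B(\C')=\E f_{y_1}(\C')\ge\E f_{y_1}(\D)-\eps/4=\E f_X(\D)-\eps/4\ge\E f_X(\C')-\eps/2.
\]
Moving a center toward the mean of $B^j$ cannot increase its total squared distance to $B^j$, so $f_B(\C)-f_B(\C')\ge\eps\one_G$. Since $\E f_B(\C)=f_X(\C)$, we get $f_X(\C)-\E f_X(\C')\ge\eps\Pr[G]-\eps/2$.

\paragraph{Number of iterations}
Let $\pi_i=\Pr[T\ge i]$. Applied to iteration $i$, the last inequality gives
\begin{equation}
\label{eq:drift}
\E\bigl[\one_{T\ge i}\,(f_X(\C_i)-f_X(\C_{i+1}))\bigr]\ge\eps\,\pi_{i+1}-\tfrac\eps2\,\pi_i .
\end{equation}
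Summed over $i\le t$, the left side telescopes to at most $d$, and the right side is at least $\frac\eps2\sum_{i\le t}\pi_i-\eps$. Hence $\E T=\sum_i\pi_i\le2d/\eps+2$.

\paragraph{Cost of the output}
Summing \eqref{eq:drift} over $i\ge2$ instead gives $\E f_X(\C_{T+1})\le\E f_X(\C_2)+\frac\eps2\pi_2$. A second iteration requires $f_{B_1}(\C_1)\ge\eps$, so $\eps\pi_2\le\E f_X(\C_1)$. By \eqref{eq:update} and Cauchy--Schwarz, $\norm{\C_2^j-\C_1^j}^2\le f_{B_1}(\C_1)$ for every $j$. Therefore $f_X(\C_2)\le2f_X(\C_1)+2f_{B_1}(\C_1)$, and $\E f_X(\C_2)\le4\,\E f_X(\C_1)$. We have proved the following.

\begin{theorem}
If $b\ge(12d/\eps)^2$, then $\E T\le2d/\eps+2$ and $\E f_X(\C_{T+1})\le5\,\E f_X(\C_1)$.
\end{theorem}

\section{Main results}
\label{sec:main}
We now delete $s$ points instead of one, and obtain failure probability $e^{-s}$.

\paragraph{Section preliminaries}
If $\eps>d$ then $T=1$, so assume that $\eta=\eps/d\le1$. Rescale the costs to $[0,1]$ by writing $h_x=f_x/d$ and $h_X=f_X/d$. Fix an integer $s\ge1$ and assume that $b\ge(24/\eta)^2s$. Then
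\begin{equation}
\label{eq:params}
3\sqrt{s/b}\le\eta/8\qquad\text{and}\qquad 2s/b\le\eta/3 .
\end{equation}
Our potential function is $\Phi(\C)=e^{s\,h_X(\C)}$, which lies in $[1,e^s]$.

\paragraph{Proof outline}
Give each batch point a weight equal to one plus its own improvement. If the algorithm goes on, the product of $s$ of the weights is large on average. On the other hand, any $s$ points can be deleted with little effect on the update. They then act as fresh samples, so their product can be large in expectation only to the extent that $\Phi$ drops.

\begin{lemma}
\label{lem:contract}
For all centers $\C$, we have $\E[\one_G\,\Phi(\C')]\le e^{-s\eta/4}\,\Phi(\C)$.
\end{lemma}
\begin{proof}
Let $w_m=1+h_{y_m}(\C)-h_{y_m}(\C')\in[0,2]$. Let $W$ be the average of $\prod_{m\in I}w_m$ over all $s$-element sets $I\subseteq\{1,\dots,b\}$.

Fix a batch for which $G$ holds, so that $\sum_m w_m\ge b(1+\eta)$, and draw the elements of $I$ one at a time. Before each draw, the remaining weights number at most $b$ and sum to at least $b(1+\eta)-2s$. By \eqref{eq:params}, the next weight therefore has conditional mean at least $1+2\eta/3$, which is at least $e^{\eta/2}$ for $\eta\in[0,1]$. Hence $W\ge e^{s\eta/2}$ on $G$. Moreover, $W\ge0$ always, and $\C'$ does not depend on the order of the batch. By symmetry,
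\begin{equation}
\label{eq:lower}
e^{s\eta/2}\,\E[\one_G\,\Phi(\C')]\le\E[W\,\Phi(\C')]=\E[w_1\cdots w_s\,\Phi(\C')].
\end{equation}

Now let $\D=U(\C,A)$, where $A=(y_{s+1},\dots,y_b)$. By Lemma~\ref{lem:stable} and \eqref{eq:params},
\[
\Phi(\C')\le e^{s\eta/8}\,\Phi(\D)\qquad\text{and}\qquad 0\le w_m\le1+\eta/8+h_{y_m}(\C)-h_{y_m}(\D).
\]
Condition on $A$, which fixes $\D$. The upper bounds on $w_1,\dots,w_s$ are then independent, and each has mean $1+\eta/8+h_X(\C)-h_X(\D)\le e^{\eta/8+h_X(\C)-h_X(\D)}$. Thus
\[
\E[w_1\cdots w_s\,\Phi(\C')\mid A]\le e^{s\eta/8}\,\frac{\Phi(\C)}{\Phi(\D)}\cdot e^{s\eta/8}\,\Phi(\D)=e^{s\eta/4}\,\Phi(\C).
\]
Averaging over $A$ and substituting into \eqref{eq:lower} proves the lemma.
\end{proof}

\paragraph{Putting everything together}
The event $T>t-1$ and the centers $\C_t$ are determined before $B_t$ is drawn. Applying Lemma~\ref{lem:contract} once per iteration, and using $1\le\Phi\le e^s$, we obtain
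\[
\Pr[T>t]\le\E[\one_{T>t}\,\Phi(\C_{t+1})]\le e^{-s\eta/4}\,\E[\one_{T>t-1}\,\Phi(\C_t)]\le\dots\le e^{-st\eta/4}\,e^s .
\]
For $t=\lceil8/\eta\rceil$ this is at most $e^{-s}$. Choosing $s=\lceil\ln(1/\delta)\rceil$ completes the proof of the following theorem.

\begin{theorem}
\label{thm:main}
Let $\eps>0$, $\delta\in(0,1)$ and $b\ge(24d/\eps)^2\lceil\ln(1/\delta)\rceil$. For every dataset, every $k$ and every initialization in $[0,1]^d$, Algorithm~\ref{alg} terminates within $\lceil8d/\eps\rceil$ iterations with probability at least $1-\delta$. In particular, $b=\Omega((d/\eps)^2\log n)$ gives termination within $O(d/\eps)$ iterations with probability at least $1-1/n$.
\end{theorem}

The proof used only that the cube is convex and has squared diameter at most $d$. The theorem therefore holds for any such set in any Hilbert space, which includes the feature spaces of bounded kernels.

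\section{Application to sklearn}
\label{sec:sklearn}
The stopping condition of sklearn, as described in \cite{Sch23}, lets the algorithm go on while $\sum_j\norm{\C_{i+1}^j-\C_i^j}^2\ge\eps$. Keeping the update \eqref{eq:update}, Schwartzman reduces this condition to the one above. We repeat his reduction for completeness.

In a given iteration, let $\alpha_j=\sqrt{|B^j|/b}$, and let $r_j\le d$ be the squared distance from $\C^j$ to the mean of $B^j$ (zero if $B^j$ is empty). The total squared movement is $\sum_j\alpha_j^2r_j$. Even before any point is reassigned, the update lowers the batch cost by $\sum_j\alpha_j^2(1-(1-\alpha_j)^2)r_j\ge\sum_j\alpha_j^3r_j$. By H\"older's inequality,
\[
\sum_j\alpha_j^2r_j\le\Bigl(\sum_j\alpha_j^3r_j\Bigr)^{2/3}(kd)^{1/3}.
\]
So total squared movement of at least $\eps$ implies batch progress of at least $\eps'=\eps^{3/2}/\sqrt{kd}$. On the same batches, the run therefore ends no later than Algorithm~\ref{alg} with threshold $\eps'$. By Theorem~\ref{thm:main}, if $b\ge576\,k(d/\eps)^3\lceil\ln(1/\delta)\rceil$, it ends within $\lceil8\sqrt k\,(d/\eps)^{3/2}\rceil$ iterations with probability at least $1-\delta$.

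\end{document}
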